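\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\spn}{\operatorname{span}}

\title{The Hybrid Joint Bidiagonalization Method and Its Sharp Gap Dependence for Large GSVD Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a simple nontrivial generalized singular value decomposition (GSVD) component $\{c,s,x,p^A,p^L\}$ of a regular matrix pair from $k\ge2$ steps of the joint bidiagonalization (JBD) process, in exact arithmetic and without breakdown. Let $\epsilon$ be the deviation of $x$ from the right subspace, and let $g$ be the gap between $c^2$ and the other $c_i^2$. Fang and Jia bound the error of the refined Ritz vector by a quantity of order $\epsilon/g$. We take the Ritz value closest to $c^2$ among those of steps $k-1$ and $k$, and prove that either its Ritz vector or its refined Ritz vector has error at most $3\epsilon/\sqrt g$, wherever $c$ lies in the spectrum. If $g$ is known, a test on the two residual norms attains this bound. With no information on $g$, a second test attains $4\epsilon/g^{\varphi}$, where $\varphi=(\sqrt5-1)/2=0.618\ldots$. If the closest Ritz value is not identified but a target $\theta$ with $\epsilon+|\theta-c^2|\le g/9$ is given, the same bounds hold with this sum in place of $\epsilon$. Both bounds are best possible, up to absolute constants, among deterministic rules with the same information. The Ritz vectors alone, the refined Ritz vectors alone, and extraction from general subspaces all have worst-case errors of order at least $\epsilon/g$.
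\end{abstract}

\section{Introduction}\label{sec:1}

Let $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$ form a regular pair, so that $M=A^\T A+L^\T L$ is positive definite. The GSVD of $\{A,L\}$ \cite{PS} provides an $M$-orthonormal basis $x_1,\dots,x_n$ and numbers $c_i,s_i\ge0$ with
\[
A^\T Ax_i=c_i^2Mx_i,\qquad L^\T Lx_i=s_i^2Mx_i,\qquad c_i^2+s_i^2=1 .
\]
When $0<c_i<1$, the left generalized singular vectors are $p_i^A=Ax_i/c_i$ and $p_i^L=Lx_i/s_i$, and $\{c_i,s_i,x_i,p_i^A,p_i^L\}$ is a nontrivial GSVD component. We fix one such component, drop its subscript, and assume that it is simple. Its \emph{gap} is
\[
g=\min|c_i^2-c^2|\in(0,1],
\]
where the minimum is over the other $n-1$ indices.

For large pairs, such components can be approximated by the JBD process of Zha \cite{Zha}, which we use in the form given by Kilmer, Hansen and Espa\~nol \cite{KHE}. After $k$ steps it has built a $k$-dimensional right subspace. Let $\epsilon$ be the sine of the angle between $x$ and this subspace in the $M$-inner product. No vector of the subspace has an error below $\epsilon$, and our question is how close to $\epsilon$ a computable vector can come.

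Fang and Jia developed a restarted JBD algorithm in \cite{FJ1}. In \cite{FJ2} they introduced the refined JBD (RJBD) method, based on the refined projection of Jia \cite{Jia97}. Their main convergence result \cite[Theorem 4.6]{FJ2}, derived from Jia and Stewart \cite{JS}, reads as follows in our notation. If the Ritz value $\mu$ approximating $c^2$ satisfies $|\mu-c^2|<g$, then the right refined Ritz vector $\hat x$ satisfies
\begin{equation}\label{eq:FJ}
\sin\angle(\hat x,x)_M\le
\frac{\epsilon\,\max_i|c_i^2-\mu|+|\mu-c^2|}{\sqrt{1-\epsilon^2}\,\bigl(g-|\mu-c^2|\bigr)} .
\end{equation}
Together with their estimate $|\mu-c^2|=O(\epsilon)$, this is a bound of order $\epsilon/g$.

The factor $1/g$ also appears in recent work on other extractions. Shao's randomized Rayleigh--Ritz procedure \cite{Shao} converges with high probability for general eigenvalue problems, and in the symmetric case its first-order eigenvector bound grows like $1/g$. The better order $\epsilon/\sqrt g$ is classical for the Ritz vector of the largest or the smallest eigenvalue, and Sleijpen, van den Eshof and Smit \cite{SES} give a sharp bound in that case. Chen and Persson \cite{CP} prove an optimal square-root bound of the same type for Lanczos approximations of Stieltjes functions of positive definite matrices. These square-root bounds rest on definiteness, which is lost already for the second largest eigenvalue. For an eigenvalue in an arbitrary position, we know of no earlier bound in terms of $\epsilon$ and $g$ alone that is linear in $\epsilon$ and has a power of $1/g$ below one.

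This paper makes three contributions. All of them concern exact arithmetic and $k\ge2$ steps without breakdown.

\emph{The first contribution} is to show that Ritz vectors and refined Ritz vectors are complementary. A small refined residual makes the refined Ritz vector accurate. We prove that on a JBD subspace a large refined residual makes the Ritz vector accurate. For the Ritz value closest to $c^2$ among those of steps $k-1$ and $k$, it follows that one of the two vectors has error at most $3\epsilon/\sqrt g$. No smallness of $\epsilon$ and no separation of the Ritz values is assumed.

\emph{The second contribution} is a hybrid JBD (HJBD) method that decides between the two vectors from the projected problem alone. For the same Ritz value, its error is at most
\begin{equation}\label{eq:new}
\frac{3\epsilon}{\sqrt g}\quad\text{if $g$ is known},\qquad\qquad
\frac{4\epsilon}{g^{\varphi}},\quad \varphi=\frac{\sqrt5-1}{2},\quad\text{if $g$ is unknown}.
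\end{equation}
For $g=10^{-8}$, the factors multiplying $\epsilon$ are $3\cdot10^4$ and about $3.5\cdot10^5$, whereas $1/g=10^8$. The Ritz value can also be selected from a target $\theta$ with $\epsilon+|\theta-c^2|\le g/9$; this sum then replaces $\epsilon$ in \eqref{eq:new}. The left vectors obey the same bounds divided by $c$ and $s$.

\emph{The third contribution} is to prove that both bounds in \eqref{eq:new} are sharp, up to absolute constants, among all deterministic rules with the same information. We also prove that the order $\epsilon/g$ in \eqref{eq:FJ} is attained by the RJBD vector, and that it cannot be avoided on general subspaces. Thus any improvement of the order in \eqref{eq:FJ} must change the vector and must use the structure of the subspace.

Section \ref{sec:2} recalls the JBD and RJBD methods. Section \ref{sec:3} analyzes the Ritz approximations of two consecutive steps. Section \ref{sec:4} defines the HJBD method and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:5} contains the lower bounds, section \ref{sec:6} summarizes the algorithm, and section \ref{sec:7} concludes.

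We write $\|\cdot\|$ for the 2-norm, $\sigma_{\min}(\cdot)$ for the smallest singular value, $\Lambda(\cdot)$ for the spectrum, and $e_j$ for the $j$th coordinate vector. For unit vectors, $\sin\angle(y,y')=\|yy^\T-y'y'^\T\|$, so these sines satisfy the triangle inequality.

\section{A review of the JBD and RJBD methods}\label{sec:2}

Take the thin QR factorization
\[
\begin{pmatrix}A\\L\end{pmatrix}=QR=\begin{pmatrix}Q_A\\Q_L\end{pmatrix}R,
\qquad\text{and put}\qquad K=Q_A^\T Q_A,\quad \lambda=c^2,\quad z=Rx .
\]
The eigenvalues of $K$ are the $c_i^2$, and $z$ is a unit eigenvector for $\lambda$. In particular,
\begin{equation}\label{eq:norm}
\|K-\lambda I\|\le1 .
\end{equation}
Since $M=R^\T R$, we have $\angle(y,y')_M=\angle(Ry,Ry')$. The matrix $H$ used in \cite{FJ2} is $2K-I$, and the separation used there is $2g$; this gives the form \eqref{eq:FJ} of their bound.

From a unit vector $u_1$, the $k$-step JBD process \cite[Algorithm 2.1]{FJ2} carries out the Lanczos bidiagonalizations of $Q_A$ and $Q_L$ without forming these matrices. For $j\le k$ the first of them is
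\[
Q_AV_j=U_{j+1}B_j,\qquad Q_A^\T U_{j+1}=V_jB_j^\T+\alpha_{j+1}v_{j+1}e_{j+1}^\T .
\]
Here $U_{j+1}$ and $V_{j+1}=(v_1,\dots,v_{j+1})$ have orthonormal columns, and $B_j\in\mathbb R^{(j+1)\times j}$ is lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_j$ and subdiagonal $\beta_2,\dots,\beta_{j+1}$. The process stores the vectors $Qv_j$. We assume throughout that $k\ge2$ and that no breakdown occurs. Then
\begin{equation}\label{eq:lanczos}
KV_j=V_jT_j+b_jv_{j+1}e_j^\T,\qquad T_j=B_j^\T B_j,\qquad b_j=\alpha_{j+1}\beta_{j+1}\in(0,1],
\end{equation}
where $b_j=v_{j+1}^\T(K-\lambda I)v_j\le 1$ by \eqref{eq:norm}. The matrix $T_j$ is unreduced symmetric tridiagonal. Hence its eigenvalues are simple, its eigenvectors have nonzero last entries, and the eigenvalues of $T_{k-1}$ and $T_k$ interlace strictly \cite{Parlett}. The right subspace is $R^{-1}\spn(V_k)$. With $P_j=V_jV_j^\T$, we write
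\[
\epsilon=\|(I-P_k)z\|,\qquad \tau=\frac{\epsilon}{\sqrt{1-\epsilon^2}} .
\]

If $T_jw=\mu w$ and $\|w\|=1$, we call $\mu$ a Ritz value of step $j$. It approximates some $c_i^2$, and the corresponding approximate generalized singular value is $\sqrt{\mu/(1-\mu)}$. The right Ritz vector is $\tilde x=R^{-1}\tilde z$ with $\tilde z=V_jw$, and its residual norm is
\[
\rho=\|(K-\mu I)\tilde z\|=b_j|e_j^\T w|>0 .
\]

The right refined Ritz vector for $\mu$ is $\hat x=R^{-1}\hat z$, where $\hat z$ minimizes $\|(K-\mu I)y\|$ over unit vectors $y\in\spn(V_k)$. By \eqref{eq:lanczos},
\begin{equation}\label{eq:N}
(K-\mu I)V_k=V_{k+1}N,\qquad N=\begin{pmatrix}T_k-\mu I\\ b_ke_k^\T\end{pmatrix}.
\end{equation}
Thus $\hat z=V_k\hat w$, where $\hat w$ is a unit right singular vector of $N$ for $\sigma=\sigma_{\min}(N)$; see \cite[Theorem 4.2]{FJ2}. The last $k$ rows of $N$ form a triangular matrix with diagonal $b_1,\dots,b_k$, so $\sigma>0$. The JBD method returns $\tilde x$ and the RJBD method returns $\hat x$, both for a Ritz value of step $k$.

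\section{Convergence analysis on the Ritz approximations of two consecutive steps}\label{sec:3}

We use the Ritz values of steps $k-1$ and $k$ together. Treating two consecutive degrees jointly is a known device for locating zeros of orthogonal polynomials; see Denisov and Simon \cite{DS}. In this section $\epsilon<1$.

\begin{definition}\label{def:cand}
A \emph{candidate} is one of the $2k-1$ Ritz pairs $(\mu,\tilde z)$ of a step $j\in\{k-1,k\}$. Its \emph{scaled residual} is
\[
r=\rho\quad\text{if } j=k,\qquad\qquad r=\rho/b_k\quad\text{if } j=k-1 .
\]
In both cases $\hat z$ and $\sigma$ are computed from $\spn(V_k)$ by \eqref{eq:N}. We put
\[
d=|\mu-\lambda|,\qquad \omega=r/\sigma,\qquad \delta=\sin\angle(\tilde z,\hat z).
\]
A \emph{closest candidate} is one that minimizes $d$.
\end{definition}

Since $\sigma\le\rho\le r$, we have $\omega\ge1$. The numbers $r$, $\sigma$, $\omega$ and $\delta$ are computable from $T_k$ and $b_k$.

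Let $\xi_i=v_i^\T z$. Transposing \eqref{eq:lanczos} and applying it to $z$ gives
\begin{equation}\label{eq:rec}
(T_j-\lambda I)V_j^\T z=-b_j\xi_{j+1}e_j .
\end{equation}
Moreover, $b_k\xi_k=v_{k+1}^\T(K-\lambda I)P_kz=-v_{k+1}^\T(K-\lambda I)(I-P_k)z$. By \eqref{eq:norm} and the definition of $\epsilon$,
\begin{equation}\label{eq:xi}
b_k|\xi_k|\le\epsilon,\qquad |\xi_{k+1}|\le\epsilon .
\end{equation}
Multiplying \eqref{eq:rec} by $w^\T$, we find for every candidate that
\begin{equation}\label{eq:kny}
d\,|\tilde z^\T z|=
\begin{cases} r\,|\xi_{k+1}|,& j=k,\\ r\,b_k|\xi_k|,& j=k-1,\end{cases}
\qquad\text{and hence}\qquad d\,|\tilde z^\T z|\le r\epsilon .
\end{equation}
For $j=k$, the last inequality is due to Knyazev \cite{Kny}.

\subsection{Convergence of the Ritz values}

The following theorem controls the error and the residual of a closest candidate without any reference to the gap.

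\begin{theorem}\label{thm:value}
A closest candidate satisfies $d\le2\tau^2$ and $r\le2\tau$.
\end{theorem}

\begin{proof}
Suppose first that $d>0$, and let
\[
f(t)=e_k^\T(T_k-tI)^{-1}e_k=\frac{\det(T_{k-1}-tI)}{\det(T_k-tI)} .
\]
Then $f(\lambda)$ is finite and nonzero. By \eqref{eq:rec}, $V_k^\T z=-b_k\xi_{k+1}(T_k-\lambda I)^{-1}e_k$. Therefore
\[
\xi_k=-b_k\xi_{k+1}f(\lambda),\qquad 1-\epsilon^2=b_k^2\xi_{k+1}^2f'(\lambda).
\]
In particular $\xi_k\xi_{k+1}\ne0$, and we obtain the confluent Christoffel--Darboux identity in the form
\[
-\frac{1-\epsilon^2}{b_k\xi_k\xi_{k+1}}=\frac{f'(\lambda)}{f(\lambda)}
=\sum_{t\in\Lambda(T_k)}\frac1{t-\lambda}-\sum_{t\in\Lambda(T_{k-1})}\frac1{t-\lambda}.
\]
Order the terms with $t>\lambda$ by their distance from $\lambda$. By strict interlacing they alternate in sign and decrease in modulus, so their sum has modulus at most $1/d$. The same holds for the terms with $t<\lambda$. Hence
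\[
d\le\frac{2b_k|\xi_k\xi_{k+1}|}{1-\epsilon^2}\le2\tau^2
\]
by \eqref{eq:xi}. Since $|\tilde z^\T z|\le\sqrt{1-\epsilon^2}$, we also have
$d\,|\tilde z^\T z|\le2b_k|\xi_k\xi_{k+1}|/\sqrt{1-\epsilon^2}$.
Insert this in the identity in \eqref{eq:kny}, cancel $|\xi_{k+1}|$ or $b_k|\xi_k|$, and use \eqref{eq:xi}. This gives $r\le2\tau$.

Now let $d=0$, and let the candidate belong to step $j$. By \eqref{eq:kny}, $\xi_{j+1}=0$. By \eqref{eq:rec}, $V_j^\T z$ is then a multiple of $w$. Thus $P_kz=P_jz=\pm\sqrt{1-\epsilon^2}\,\tilde z$ and $\rho\sqrt{1-\epsilon^2}=b_j|\xi_j|$. If $j=k$, then $r\le\tau$ by \eqref{eq:xi}. If $j=k-1$, the last row of \eqref{eq:rec} for step $k$ gives $b_{k-1}|\xi_{k-1}|=b_k|\xi_{k+1}|\le b_k\epsilon$, and again $r\le\tau$.
\end{proof}

We also need a bound on $d$ that improves when $r$ is much smaller than $\epsilon$. Its proof starts from the positivity property that underlies the Temple and Lehmann bounds; see \cite{Beattie}.

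\begin{theorem}\label{thm:value2}
If a closest candidate satisfies $d<g$, then
\begin{equation}\label{eq:value2}
(1-\epsilon^2)\,d^2\le\frac{2g}{g-d}\,r^2\epsilon^2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $d>0$. Let $(\mu_i,\tilde z_i=V_jw_i)$, $i=1,\dots,j$, be the Ritz pairs of the step to which the candidate belongs, numbered so that $(\mu_1,\tilde z_1)=(\mu,\tilde z)$. Put $d_i=\mu_i-\lambda$ and $\rho_i=b_je_j^\T w_i\ne0$. Then $|d_i|\ge|d_1|=d$.

Let $g_1=\pm g$ have the sign of $d_1$. No eigenvalue of $K$ lies strictly between $\lambda$ and $\lambda+g_1$, so $(K-\lambda I)^2-g_1(K-\lambda I)$ is positive semidefinite. Evaluate its quadratic form at $\sum_it_i\tilde z_i$ and use $(K-\lambda I)\tilde z_i=d_i\tilde z_i+\rho_iv_{j+1}$. For all real $t_i$, this yields
\begin{equation}\label{eq:psd}
\sum_{i=1}^j(d_i^2-g_1d_i)\,t_i^2+\Bigl(\sum_{i=1}^j\rho_it_i\Bigr)^2\ge0 .
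\end{equation}
Choose
\[
S=1+\sum_{i\ge2}\frac{\rho_i^2}{d_i^2},\qquad t_1=-\frac S{\rho_1},\qquad t_i=\frac{\rho_i}{d_i^2}\quad(i\ge2).
\]
Then $\sum_i\rho_it_i=-1$. Also $d_1^2-g_1d_1=-d(g-d)$, and $d_i^2-g_1d_i\le(1+g/d)\,d_i^2$ for $i\ge2$. So \eqref{eq:psd} gives
\[
\frac{d(g-d)S^2}{\rho_1^2}\le\Bigl(1+\frac gd\Bigr)(S-1)+1\le\Bigl(1+\frac gd\Bigr)S,
\qquad\text{that is,}\qquad S\le\frac{g+d}{g-d}\cdot\frac{\rho_1^2}{d^2}.
\]
By \eqref{eq:rec}, $\tilde z_i^\T z=-\rho_i\xi_{j+1}/d_i$. Since $j+1\ge k$,
\[
1-\epsilon^2\le\|P_{j+1}z\|^2=\xi_{j+1}^2\Bigl(S+\frac{\rho_1^2}{d^2}\Bigr)\le\frac{2g}{g-d}\,(\tilde z^\T z)^2 .
\]
Multiplying by $d^2$ and applying \eqref{eq:kny} proves \eqref{eq:value2}.
\end{proof}

\subsection{Convergence of the right Ritz and refined Ritz vectors}

In the next theorem, $\sigma$ occurs in the denominator of the bound for the Ritz vector and in the numerator of the bound for the refined Ritz vector. The estimates \eqref{eq:res} are standard residual bounds; cf.\ \cite{Parlett,Jia04}. The estimate \eqref{eq:dual} depends on $N$ having exactly one more row than it has columns.

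\begin{theorem}\label{thm:dual}
Every candidate satisfies
\begin{equation}\label{eq:dual}
\sin^2\angle(\tilde z,z)\le\epsilon^2+(1-\epsilon^2)\frac{d^2}{\sigma^2}.
\end{equation}
If $d<g$, then also
\begin{equation}\label{eq:res}
\sin\angle(\hat z,z)\le\frac{\sigma}{g-d},\qquad
\sin\angle(\tilde z,z)\le\frac{\rho}{g-d},\qquad
\delta\le\frac{\rho}{g-d}.
\end{equation}
\end{theorem}

\begin{proof}
The null space of the $k\times(k+1)$ matrix $N^\T=(T_k-\mu I,\ b_ke_k)$ is one-dimensional. It is spanned by
\[
y=\begin{pmatrix}w\\0\end{pmatrix}\ \text{ if } j=k,\qquad\qquad
y=\begin{pmatrix}w\\0\\-b_{k-1}e_{k-1}^\T w/b_k\end{pmatrix}\ \text{ if } j=k-1 .
\]
In both cases the first $k$ entries of $y$ form $V_k^\T\tilde z$. Write $V_{k+1}^\T z=ty+y'$ with $y'\perp y$. By \eqref{eq:N},
\[
N^\T y'=N^\T V_{k+1}^\T z=V_k^\T(K-\mu I)z=(\lambda-\mu)V_k^\T z .
\]
Because $y'$ is orthogonal to the null space of $N^\T$, it follows that $\sigma\|y'\|\le d\sqrt{1-\epsilon^2}$. Deleting the last entry of $y'$ gives $\|P_kz-t\tilde z\|\le\|y'\|$. Hence
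\[
\sin^2\angle(\tilde z,z)\le\|z-t\tilde z\|^2=\epsilon^2+\|P_kz-t\tilde z\|^2\le\epsilon^2+(1-\epsilon^2)\frac{d^2}{\sigma^2}.
\]

Now let $d<g$. The eigenvalues of $K$ other than $\lambda$ are at distance at least $g-d$ from $\mu$. So $\|(K-\mu I)v\|\ge(g-d)\sin\angle(v,z)$ for every unit vector $v$, which gives the first two bounds in \eqref{eq:res}. Every two-dimensional subspace of $\spn(V_k)$ contains a unit vector orthogonal to $z$. By the minimax principle, the second smallest singular value of $N$ is therefore at least $g-d$. Expanding $V_k^\T\tilde z$ in the right singular vectors of $N$ gives $\rho=\|NV_k^\T\tilde z\|\ge(g-d)\delta$.
\end{proof}

\begin{remark}
The product of the terms $d/\sigma$ and $\sigma/(g-d)$ does not depend on $\sigma$. By Theorem \ref{thm:value}, it is of order $\epsilon^2/g$ for a closest candidate. This is the origin of the square root of the gap.
\end{remark}

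\section{The HJBD method}\label{sec:4}

It remains to decide which of the two vectors to return. Their residual norms have been compared by Jia \cite{Jia04} and Ravibabu \cite{Rav}. The refined vector never has the larger residual, but it can have a much larger error; see Theorem \ref{thm:low1}. We accept it only when the ratio $\omega=r/\sigma$ exceeds a threshold. Recall that $\varphi=(\sqrt5-1)/2$, so that $\varphi^2=1-\varphi$.

\begin{definition}\label{def:hybrid}
For a given candidate, the \emph{right hybrid vector} $\bar x$ and the \emph{right hybrid vector with gap estimate $\gamma>0$}, denoted by $\bar x_\gamma$, are
\begin{equation}\label{eq:rule}
\bar x=\begin{cases}\tilde x,&\omega\le(\delta/r)^{\varphi},\\ \hat x,&\text{otherwise},\end{cases}
\qquad\qquad
\bar x_\gamma=\begin{cases}\tilde x,&\omega\le\gamma^{-1/2},\\ \hat x,&\text{otherwise}.\end{cases}
\end{equation}
The left hybrid vectors are $\bar p^A=A\bar x/\|A\bar x\|$ and $\bar p^L=L\bar x/\|L\bar x\|$, and likewise for $\bar x_\gamma$.
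\end{definition}

The left vectors are well defined, since $\Lambda(T_k)\subset(0,1)$ in the absence of breakdown. We now state the main result.

\begin{theorem}\label{thm:main}
Suppose that $k\ge2$ steps of the JBD process run without breakdown and that the desired component is simple. Choose a candidate and a number $\nu$ in either of the following ways.
\begin{enumerate}
\item[\rm(i)] The candidate is a closest one, and $\nu=\epsilon$.
\item[\rm(ii)] The candidate minimizes $r+|\mu-\theta|$ for a given real number $\theta$, and $\nu=\epsilon+|\theta-c^2|$ satisfies $\nu\le g/9$.
\end{enumerate}
Then
\begin{align}
\min\bigl\{\sin\angle(\tilde x,x)_M,\ \sin\angle(\hat x,x)_M\bigr\}&\le\frac{3\nu}{\sqrt g},\label{eq:mainA}\\
\sin\angle(\bar x_\gamma,x)_M&\le\frac{3\nu}{\sqrt g}\,\max\Bigl\{\sqrt{g/\gamma},\sqrt{\gamma/g}\Bigr\}\quad\text{for all }\gamma>0,\label{eq:mainB}\\
\sin\angle(\bar x,x)_M&\le\frac{4\nu}{g^{\varphi}} .\label{eq:mainC}
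\end{align}
\end{theorem}

\begin{proof}
Write $\tilde E=\sin\angle(\tilde z,z)$ and $\hat E=\sin\angle(\hat z,z)$. In case (i) we may assume that $\epsilon<\sqrt g/3$, because otherwise all three right-hand sides are at least one. We first show that in both cases
\begin{equation}\label{eq:three}
d\le\frac g4,\qquad r\le\frac94\,\nu,\qquad (1-\epsilon^2)\,d^2\le3r^2\epsilon^2 .
\end{equation}

In case (i), $\epsilon<1/3$, so $\tau^2\le\frac98\epsilon^2<g/8$. Theorem \ref{thm:value} gives $d\le g/4$ and $r\le2\tau\le\frac94\epsilon$. Then $2g/(g-d)\le8/3$, and Theorem \ref{thm:value2} gives the third inequality.

In case (ii), $\epsilon\le1/9$, so $\tau\le9\epsilon/\sqrt{80}\le1/\sqrt{80}$ and $2\tau+2\tau^2\le\frac94\epsilon$. Comparing the chosen candidate with a closest one and using Theorem \ref{thm:value}, we get $r+|\mu-\theta|\le\frac94\epsilon+|\theta-\lambda|$. Thus
\[
r+d\le\frac94\,\epsilon+2|\theta-\lambda|\le\frac94\,\nu\le\frac g4 .
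\]
By \eqref{eq:res}, $\tilde E\le r/(g-d)\le1/3$, so $(\tilde z^\T z)^2\ge8/9$. Now \eqref{eq:kny} gives $d^2\le\frac98r^2\epsilon^2$. This proves \eqref{eq:three}.

Insert \eqref{eq:three} in Theorem \ref{thm:dual}, and use $\epsilon\le\nu$, $\omega\ge1$, $\rho\le r$ and $\sigma=r/\omega$. We obtain
\begin{equation}\label{eq:key}
\tilde E\le2\nu\omega,\qquad \hat E\le\frac{3\nu}{\omega g},\qquad \frac\delta r\le\frac4{3g}.
\end{equation}
If $\omega\le\gamma^{-1/2}$, then $\tilde E\le2\nu/\sqrt\gamma$. Otherwise $\hat E\le3\nu\sqrt\gamma/g$. This proves \eqref{eq:mainB}, and the choice $\gamma=g$ proves \eqref{eq:mainA}.

We turn to \eqref{eq:mainC}. If $\omega\le(\delta/r)^\varphi$, then $\bar x=\tilde x$, and \eqref{eq:key} gives
\[
\tilde E\le2\nu\Bigl(\frac4{3g}\Bigr)^{\varphi}\le\frac{8\nu}{3g^\varphi}.
\]
Otherwise $\bar x=\hat x$ and $\delta<r\omega^{1/\varphi}\le\frac94\nu\omega^{1/\varphi}$. Since $\omega\le\omega^{1/\varphi}$, the triangle inequality gives a second bound for $\hat E$:
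\[
\hat E\le\delta+\tilde E\le\frac{17}4\,\nu\,\omega^{1/\varphi}.
\]
Take the geometric mean of this bound and the one in \eqref{eq:key}, with weights $1-\varphi$ and $\varphi$. The resulting power of $\omega$ is $(1-\varphi)/\varphi-\varphi=0$. Therefore
\[
\hat E\le\Bigl(\frac{17}4\Bigr)^{1-\varphi}3^{\varphi}\,\frac{\nu}{g^\varphi}
\le\Bigl(\frac{17}4(1-\varphi)+3\varphi\Bigr)\frac{\nu}{g^\varphi}\le\frac{4\nu}{g^\varphi}. \qedhere
\]
\end{proof}

\begin{remark}
Case (i) shows that one of the $2k-1$ hybrid vectors is accurate, for every value of $\epsilon$. Case (ii) identifies an accurate one. In it, $\theta$ may be the Ritz value that the RJBD method uses in \eqref{eq:FJ}. By \cite[Theorem 3.2]{FJ2}, step $k$ has a Ritz value with $|\theta-c^2|\le\tau/2$, and for that value $\nu\le\epsilon+\tau/2$.
\end{remark}

\begin{remark}\label{rem:scale}
The proofs use only the symmetry of $K$, \eqref{eq:norm} and \eqref{eq:lanczos}. They therefore apply to the Lanczos method for any real symmetric matrix $K$, after division by a number $\Delta\ge\|K-\lambda I\|$. The bounds \eqref{eq:new} become $3\epsilon(\Delta/g)^{1/2}$ and $4\epsilon(\Delta/g)^\varphi$. The same scaling in Theorem \ref{thm:value} shows that a closest candidate has $\rho\le2\tau\|K-\lambda I\|$. By \eqref{eq:res}, if $d<g$, both of its vectors have error at most $2\tau\|K-\lambda I\|/(g-d)$. So a bound of the type \eqref{eq:FJ} is retained whichever vector is returned.
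\end{remark}

The left vectors inherit the improvement.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, and for $0<c<1$,
\[
\sin\angle(\bar p^A,p^A)\le\frac{4\nu}{c\,g^\varphi},\qquad
\sin\angle(\bar p^L,p^L)\le\frac{4\nu}{s\,g^\varphi}.
\]
For the left vectors of $\bar x_\gamma$, the right-hand side of \eqref{eq:mainB} replaces $4\nu/g^\varphi$.
\end{corollary}

\begin{proof}
Let $y=R\bar x$ or $y=R\bar x_\gamma$. Since $Q_Az=cp^A$ and $\|Q_A\|\le1$,
\[
c\,\sin\angle(Q_Ay,p^A)\le\|Q_Az-(y^\T z)Q_Ay\|\le\|z-(y^\T z)y\|=\sin\angle(y,z).
\]
The same argument applies to $Q_L$ and $s$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:5}

In this section $C_0$ denotes a positive absolute constant.

\subsection{A family of matrix pairs}

For $0<h\le1$, $0<q\le a\le1$ and $0\le t\le1$, let
\begin{equation}\label{eq:family}
K=\frac12I+\frac1{16}G,\qquad
G=\begin{pmatrix}0&he_1^\T\\ he_1&J\end{pmatrix},\qquad
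J=\begin{pmatrix}0&q&&\\ q&1&a&\\ &a&1+a^2&1\\ &&1&t\end{pmatrix}.
\end{equation}
Since $\|G\|\le4$, the spectrum of $K$ lies in $[1/4,3/4]$. Let $A\in\mathbb R^{6\times5}$ be lower bidiagonal with diagonal and subdiagonal entries
\[
\alpha_1=\frac12,\qquad \beta_{j+1}=(K_{jj}-\alpha_j^2)^{1/2},\qquad \alpha_{j+1}=K_{j+1,j}/\beta_{j+1}.
\]
By induction, $0<\alpha_j\le\frac12\le\beta_{j+1}$, and $A^\T A=K$. Let $L$ be the upper triangular Cholesky factor of $I-K$. Then $M=R=I$.

We take $u_1=e_1$ and $k=3$. The JBD process produces $u_j=e_j$ and $v_j=e_j$ without breakdown. All the scalars and vectors it generates are determined by the first four columns of $A$ and $L$, and hence by the leading $4\times4$ block of $K$. Thus \emph{the output of the process does not depend on $t$}.

Let $D=1-(1+a^2)t$. Then $\det J=q^2D$, and for $D\ne0$ substitution shows that
\begin{equation}\label{eq:y}
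y=J^{-1}e_1=\Bigl(-\frac{1-t}{q^2D},\ \frac1q,\ \frac{at}{qD},\ -\frac a{qD}\Bigr)^{\T}.
\end{equation}
We always fix $q,a,t$ first and then let $h\to0$. The constants in $O(h^2)$ may depend on $q,a,t$; all other implied constants are absolute. At $h=0$, zero is a simple eigenvalue of $G$ with eigenvector $e_1$. First-order perturbation theory gives an eigenpair of $K$, which we take as the desired one, with
\begin{equation}\label{eq:pert}
\lambda=\frac12+O(h^2),\qquad z=\begin{pmatrix}1\\-hy\end{pmatrix}+O(h^2),\qquad
\epsilon=h\epsilon_0+O(h^2),\qquad g\to\frac1{16\|J^{-1}\|},
\end{equation}
where $\epsilon_0=(y_3^2+y_4^2)^{1/2}$. As $\|J^{-1}\|\ge\|y\|\ge1/q$, both $g$ and $\epsilon/g$ become arbitrarily small when first $q$ and then $h$ is taken small. If two unit vectors have the form of $z$ in \eqref{eq:pert}, with $y$ and $y'$, then the sine of their angle is
\begin{equation}\label{eq:angle}
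h\|y-y'\|+O(h^2)\ge h|y_1-y_1'|+O(h^2).
\end{equation}

The same expansion applies to $T_3$, because the leading $2\times2$ block of $J$ is nonsingular. It gives one Ritz pair
\begin{equation}\label{eq:ritzex}
\mu=\frac12+O(h^2),\qquad \tilde z=\bigl(1,\ h/q^2,\ -h/q,\ 0,\ 0\bigr)^\T+O(h^2).
\end{equation}
The other two Ritz values of step 3 stay away from $1/2$, and their vectors are orthogonal to $\tilde z$. The Ritz pairs of step 2 are $\frac12\pm\frac h{16}$ with $(e_1\pm e_2)/\sqrt2$. So, for small $h$, \eqref{eq:ritzex} is the closest candidate, and its Ritz value is the one that the RJBD method uses.

\begin{lemma}\label{lem:cases}
The family \eqref{eq:family} has the following properties.
\begin{enumerate}
\item[\rm(a)] If $t=0$, then $y_1=-q^{-2}$, $\epsilon_0=a/q$ and $\|J^{-1}\|=O(q^{-2})$.
\item[\rm(b)] If $t=1$, then $y_1=0$, $\epsilon_0=\sqrt2/(qa)$ and $\|J^{-1}\|=O(1/(qa))$.
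\item[\rm(c)] If $a=1$ and $0\le t\le1/4$, then $y_1=-\zeta(t)q^{-2}$, $\epsilon_0\le3/q$ and $\|J^{-1}\|=\zeta(t)q^{-2}+O(q^{-1})$. Here $\zeta(t)=(1-t)/(1-2t)$ maps $[0,1/4]$ onto $[1,3/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Formula \eqref{eq:y} gives $y_1$, $\epsilon_0$ and the first column of $J^{-1}$. For the other columns, solve $Jv=f$ with $f_1=0$ and $\|f\|=1$. This means
\[
v_2=0,\qquad \begin{pmatrix}1+a^2&1\\1&t\end{pmatrix}\begin{pmatrix}v_3\\v_4\end{pmatrix}=\begin{pmatrix}f_3\\f_4\end{pmatrix},\qquad v_1=\frac{f_2-av_3}{q}.
\]
The $2\times2$ matrix has determinant $-D$, so $v_3$ and $v_4$ are $O(1/|D|)$. In cases (a) and (c) we have $D\ge1/2$, so all entries of $J^{-1}$ other than the $(1,1)$ entry $y_1$ are $O(1/q)$. In case (b) we have $|D|=a^2$, so all entries are $O(a^{-2}+(qa)^{-1})$. This is $O(1/(qa))$ because $q\le a$.
\end{proof}

\subsection{Lower bounds}

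We first show that neither of the two vectors suffices on its own.

\begin{theorem}\label{thm:low1}
There are JBD processes, with $g$ and $\epsilon/g$ arbitrarily small, for which the closest candidate belongs to step $k$ and its refined Ritz vector satisfies
\[
\sin\angle(\hat x,x)_M\ge C_0\,\epsilon/g .
\]
There are others, also with $g$ and $\epsilon/g$ arbitrarily small, for which every Ritz vector of steps $k-1$ and $k$ has error at least $C_0\epsilon/g$.
\end{theorem}

\begin{proof}
For the Ritz value in \eqref{eq:ritzex},
\[
256\,N^\T N=\begin{pmatrix}0&he_1^\T F\\ hF^\T e_1&F^\T F\end{pmatrix}+O(h^2),
\qquad F=\begin{pmatrix}0&q\\q&1\\0&a\end{pmatrix}.
\]
Since $(F^\T F)^{-1}F^\T e_1=(-1,q)^\T/(q^2+a^2)$, first-order perturbation theory gives
\[
\hat z=\Bigl(1,\ \frac h{q^2+a^2},\ -\frac{hq}{q^2+a^2},\ 0,\ 0\Bigr)^{\T}+O(h^2).
\]
Take $t=0$ and $a=q$. By \eqref{eq:angle}, the error of $\hat z$ is at least $h/(2q^2)+O(h^2)$. By Lemma \ref{lem:cases}(a), $\epsilon/g=O(h/q^2)$ for small $h$. This proves the first claim.

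Now take $t=a=1$. The error of the Ritz vector \eqref{eq:ritzex} is at least $h/q^2+O(h^2)$, while $\epsilon/g=O(h/q^2)$ by Lemma \ref{lem:cases}(b). The errors of the other four Ritz vectors tend to $1$ or $1/\sqrt2$ as $h\to0$.
\end{proof}

By an \emph{extraction rule} we mean any map that receives the complete output of the $k$-step JBD process, together with a closest candidate, and returns a nonzero vector in $\mathbb R^n$. The vector need not lie in the right subspace. The next proof uses the standard argument with indistinguishable inputs from information-based complexity \cite{TWW}.

\begin{theorem}\label{thm:low2}
Let $n=5$ and $k=3$.
\begin{enumerate}
\item[\rm(a)] For every extraction rule there are problems, with $g$ and $\epsilon/g$ arbitrarily small, on which its error is at least $C_0\,\epsilon/g^\varphi$.
\item[\rm(b)] Suppose that the rule also receives a number $\gamma\in[g/2,2g]$ and may return $\ell$ vectors. Then there are problems and such numbers $\gamma$, with $g$ and $\epsilon/g$ arbitrarily small, for which all $\ell$ vectors have error at least $C_0\,\epsilon/(\ell\sqrt g)$.
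\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $a=q^{2\varphi-1}$, which lies in $[q,1]$, and compare $t=0$ with $t=1$. For small $h$, the rule receives the same input for both problems and returns the same vector. By \eqref{eq:angle} and Lemma \ref{lem:cases}, the sine of the angle between the two desired vectors is at least $h/q^2+O(h^2)$. So on one of the two problems the error is at least $h/(3q^2)$. On the other hand, \eqref{eq:pert} and Lemma \ref{lem:cases} give, for small $h$,
\begin{align*}
\epsilon/g^\varphi&=O\bigl(h\,a\,q^{-1-2\varphi}\bigr)=O(h/q^2) &&\text{for } t=0,\\
\epsilon/g^\varphi&=O\bigl(h\,(qa)^{-1-\varphi}\bigr)=O\bigl(h\,q^{-2\varphi(1+\varphi)}\bigr)=O(h/q^2) &&\text{for } t=1,
\end{align*}
because $\varphi(1+\varphi)=1$. This proves (a).

(b) Take $a=1$ and $\gamma=q^2/16$. Choose $t_0,\dots,t_\ell\in[0,1/4]$ with $\zeta(t_i)=1+i/(2\ell)$. By Lemma \ref{lem:cases}(c), $\gamma/g$ tends to $\zeta(t_i)+O(q)$ as $h\to0$. For small $q$ and then small $h$, the number $\gamma$ is therefore admissible for all $\ell+1$ problems, and the rule receives the same input for each of them. By \eqref{eq:angle}, the sines of the angles between the $\ell+1$ desired vectors are at least $h/(2\ell q^2)+O(h^2)$. Hence each returned vector has error below $h/(5\ell q^2)$ on at most one problem. On some problem, all $\ell$ errors are then at least $h/(5\ell q^2)$. Finally, $\epsilon/\sqrt g=O(h/q^2)$ by Lemma \ref{lem:cases}(c).
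\end{proof}

Thus the exponent $1/2$ in \eqref{eq:mainA} and \eqref{eq:mainB} cannot be lowered, and $\varphi$ is exactly the best exponent for a single vector when the gap is unknown. Our last result shows that the Krylov structure cannot be dropped.

\begin{theorem}\label{thm:low3}
Consider pairs with $M=I$ and general subspaces $\spn(V)$. For every map that computes a nonzero vector from $V$, $AV$, $LV$, $A^\T AV$, $L^\T LV$, $c$ and $g$, there are problems, with $g$ and $\epsilon/g$ arbitrarily small, on which its error is at least $\epsilon/(64g)$.
\end{theorem}

\begin{proof}
For $0<h,q\le1$, let $V=(e_1,e_2)\in\mathbb R^{5\times2}$ and
\[
K_\pm=\frac12I+\frac1{16}\begin{pmatrix}0&F_\pm^\T\\F_\pm&0\end{pmatrix},\qquad
F_\pm=\begin{pmatrix}0&q&\pm1\\h&0&1\end{pmatrix}.
\]
Let $A$ and $L$ be the upper triangular Cholesky factors of $K_\pm$ and $I-K_\pm$. The eigenvalue $c^2=1/2$ is simple, with eigenvector proportional to $(1,\pm h/q,-h,0,0)^\T$. Hence $\epsilon\le h$.

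For both signs, $F_\pm F_\pm^\T$ has determinant $q^2+h^2+q^2h^2$ and trace $2+q^2+h^2\le4$. So $g=\sigma_{\min}(F_\pm)/16$ is independent of the sign, satisfies $g\ge q/32$, and tends to zero with $q$ and $h$. The first two columns of $K_\pm$ are also independent of the sign, and they determine the remaining data. The sine of the angle between the two eigenvectors is $2h/q+O(h^2)$. For small $h$, the error is therefore at least $h/(2q)\ge\epsilon/(64g)$ for one of the signs.
\end{proof}

\section{Summary of HJBD}\label{sec:6}

The following algorithm implements case (ii) of Theorem \ref{thm:main}.

\begin{algo}[HJBD]
The input consists of $A$, $L$, a unit vector $u_1$, an integer $k\ge2$, a target $\theta\approx c^2$ and, optionally, a gap estimate $\gamma$.
\begin{enumerate}
\item Run $k$ steps of the JBD process.
\item Compute the eigenpairs $(\mu,w)$ of $T_{k-1}$ and $T_k$ from the SVDs of $B_{k-1}$ and $B_k$, together with their scaled residuals $r$.
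\item Select a candidate that minimizes $r+|\mu-\theta|$. If it belongs to step $k-1$, append a zero to $w$.
\item Compute $\sigma$ and $\hat w$ from the matrix $N$ in \eqref{eq:N}, and set $\delta=\sin\angle(w,\hat w)$.
\item Set $\bar w=w$ or $\bar w=\hat w$ by \eqref{eq:rule}, using the second test if $\gamma$ is given and the first otherwise.
\item Obtain the right hybrid vector by solving the consistent system with matrix $(A^\T,L^\T)^\T$ and right-hand side $(QV_k)\bar w$. Form the left vectors as in Definition \ref{def:hybrid}.
\end{enumerate}
\end{algo}

Compared with the RJBD method, this requires one more SVD of a small bidiagonal matrix and $O(k)$ further operations per component. It requires no additional large least squares solve.

\section{Conclusion}\label{sec:7}

For a simple GSVD component and the closest Ritz value of two consecutive JBD steps, a choice between the Ritz vector and the refined Ritz vector lowers the factor $1/g$ in the error bound of Fang and Jia. The factor becomes $g^{-1/2}$ when the gap is known up to a constant, and $g^{-(\sqrt5-1)/2}$ when it is unknown. No deterministic rule with the same information achieves a smaller exponent in either setting.

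Our analysis assumes exact arithmetic and exact inner solves, and we report no numerical experiments. The bounds apply in each cycle of an implicitly restarted algorithm, since each cycle is a JBD process, but they do not say how fast $\epsilon$ decreases from cycle to cycle. The effect of rounding errors on the tests \eqref{eq:rule}, and the use of hybrid vectors to construct shifts, remain to be studied.

\end{document}
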